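# Tracking Changing Rewards without a Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how well a learner with $M$ bits of memory can track discounted state values along one trajectory of an $n$-state Markov chain. The transitions are fixed but unknown, the rewards change, and the criterion is worst-case cumulative squared error. We assume a discount $\gamma\ge 1/2$ and memory exceeding $n$ by a polylogarithmic factor. For a fixed discount, $M\le n^2$ and at least $nK$ steps, $K$ abrupt changes cost about $n+Kn^2/M$. The lower bound holds for every learner. The upper bound is attained by an update rule that has no learning rate or forgetting factor, and is not told when, where or how much the rewards change. Finally, we consider slow drift with $\gamma=1/2$. Here our rule, using nearly linear memory, can improve by a factor of about $n^{2/3}$ on the worst-case error of HL($\lambda$) for every $\lambda$, and of TD(0) with any reward-independent learning rates in $[0,1]$.

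## 1 Introduction

Much of reinforcement learning rests on estimating the expected future discounted reward of a state, and one reason for doing so incrementally is that the estimates can follow a changing world. The problem is as follows. States $s_1,\dots,s_T$ come from a Markov chain on $n$ states with an unknown transition matrix $P$, which need not be irreducible. At time $t$ the learner sees $s_t$, announces an estimate $\hat V_t$, and then receives a reward $r_t\in[-1,1]$. The pair $(r_t,s_{t+1})$ is drawn from a law that depends only on $t$ and $s_t$. The mean reward $\rho_t(s)$ may vary with $t$, but $P$ does not. The current value function and the *loss* of the learner are
$$
\overline V_t:=\sum_{k\ge0}\gamma^kP^k\rho_t,\qquad \mathbf E\sum_{t=1}^T\big(\hat V_t-\overline V_t(s_t)\big)^2 .
$$

The usual approach is temporal difference learning [Sut88]. Its simplest form, TD(0), adds $\alpha(r_t+\gamma V_{s_{t+1}}-V_{s_t})$ to the estimate $V_{s_t}$, where $\alpha$ is a learning rate. Hutter and Legg [HL08] removed $\alpha$ by fitting the estimates to bootstrapped returns by least squares. Their rule HL($\lambda$) solves, for each state $s$,
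$$
\sum_{k\le t:\,s_k=s}\lambda^{t-k}\Big(\sum_{u=k}^{t-1}\gamma^{u-k}r_u+\gamma^{t-k}V^t_{s_t}-V^t_s\Big)=0. \tag{1}
$$
This amounts to a temporal difference update with a separate learning rate for each transition.

Two difficulties remain. The forgetting factor $\lambda$ must still be matched to the speed of change. Also, forgetting is indiscriminate. In the non-stationary experiment of [HL08] a single reward is switched back and forth, yet the evidence about every state is discounted. A learner that had stored $P$ would have only one number to relearn, but it would need quadratic memory.

In this paper we find out how much of this cost is unavoidable. A process has *at most $K$ changes of total size $\Delta$* if at most $K$ of the numbers $|\rho_{t+1}(s)-\rho_t(s)|$ are nonzero and their sum over all $t$ and $s$ is at most $\Delta$. An *$M$-bit learner* carries only $M$ bits from one step to the next. It may use a clock, fresh random numbers and unlimited computation. Put
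$$
H:=\frac1{1-\gamma},\qquad L:=\log_2(nT),\qquad D:=\min\{K,\ \Delta^{2/3}T^{1/3}\},
$$
$$
\Psi:=H^2\min\Big\{T,\ \ H(n+\Delta)+D+\frac nM\min\{T,\,Hn\Delta\}\Big\}.
$$
Throughout, $C$ denotes a sufficiently large absolute constant, and $\lesssim$ and $\gtrsim$ hide absolute constants.

**Theorem 1.** *Let $n\ge4$, $\gamma\in[\frac12,1)$ and $1\le\Delta\le K$. Consider the processes above with at most $K$ changes of total size $\Delta$.*

*(a) If $M\ge CnL^3$, then Algorithm 1 is an $M$-bit learner with loss $\lesssim L^8\Psi$ on all of them. It is given only $n,\gamma,T$ and $M$.*

*(b) If $M\ge n$, then every $M$-bit learner has loss $\gtrsim\Psi$ on one of them.*

For abrupt changes take $\Delta=K$. If $\gamma$ is fixed, $T\ge nK$ and $M\le n^2$, then $\Psi$ is of order $n+Kn^2/M$. Thus *memory times loss per change is about $n^2$*. Methods such as TD($\lambda$) and HL($\lambda$) keep a few numbers per state. With $O(L)$ bits per number they lose $\gtrsim n/L$ per change in the worst case, whatever formula computes their learning rate from those numbers.

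When the rewards drift slowly, tuning a learning rate does not even make the best use of nearly linear memory.

**Theorem 2.** *Let $\gamma=\frac12$, $n\ge4$, $\Delta\ge1$ and $T\ge n\Delta$. Take HL($\lambda$) with any $\lambda\in(0,1]$, or TD(0) with any learning rates in $[0,1]$ that are functions of the state sequence. On some process with at most $T$ changes of total size $\Delta$, its loss is $\gtrsim(n\Delta)^{2/3}T^{1/3}$.*

For $\Delta=1$ and $T=n^3$ this is $n^{5/3}$, whereas Algorithm 1 has loss $\lesssim nL^8$ with $O(nL^3)$ bits.

It is a familiar observation that cached values adapt slowly when an outcome is revalued [DND05], and that the successor representation [Day93] avoids this by storing a matrix. Memory use is also a standard way to define "model-free" [SLW+06]. Theorem 1 gives the trade-off between these extremes, which to our knowledge was not known. Recent work on TD with little or no tuning concerns stationary problems [LSBV26, Pen26]. Khodadadian [Kho26] bounds the tracking error in terms of the movement of the value function. That work lets the transitions drift too, but uses a simulator. For a single state, the rate $\Delta^{2/3}T^{1/3}$ for online forecasting is due to Baby and Wang [BW19]. Memory lower bounds are known for prediction with expert advice [SWXZ22] and for continual learning [CPP22].

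In *Section 2* we derive the update rule, and in *Section 3* we bound its loss. We then prove the lower bound, using two simple processes in *Section 4* and a random one in *Section 5*. In *Section 6* we prove Theorem 2 on a drifting process. *Section 7* closes with what remains open.

## 2 Derivation

We first replace each reward by a random sign with the same mean, so that everything we store has finitely many bits. Any list can be cut, for each power of two $m$, into consecutive *$m$-blocks*. Lists of length at most $T$ have at most $L$ block sizes.

**Samples.** After receiving $r_t$ we toss a coin and *mark* time $t$ with probability $1/H$. The states at marked times form a Markov chain with matrix
$$
U:=(1-\gamma)\sum_{k\ge1}\gamma^{k-1}P^k,\qquad\text{and}\qquad \overline V_t=\rho_t+\gamma H\,U\rho_t .
$$
When consecutive marks fall on states $x$ and $y$, we say that $x$ receives the *sample* $y$. As for any Markov chain, the sample lists of the different states can be realised as initial parts of independent i.i.d. sequences with laws $U(x,\cdot)$. We take these sequences to have length $T$.

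Write $\sum^*_t$ for a sum over marked times, and $T^*$ for the number of marks. If $Z_t\ge0$ is independent of the coin at time $t$, then
$$
\mathbf E\sum_tZ_t=H\,\mathbf E\sum\nolimits_t^*Z_t. \tag{2}
$$
At the start of its $j$th marked visit, a state has $j-2$ or $j-1$ samples. So each sample count occurs at no more than two of its marked visits.

If the rewards never changed, we could estimate $U\rho(x)$ by averaging the rewards seen at the samples of $x$. We would like to keep such an average without forgetting. We therefore write $\rho_t\approx b+c_t$, with $b$ constant in time, and treat $Ub$ and $Uc_t$ separately. The function $c_t$ should move only when the rewards really change, and not when our knowledge of them improves.

**Following the rewards.** Fix a state $y$ and list the rewards from all its visits, marked or not. Whenever an $m$-block is completed, form the interval of points of $[-1,1]$ within
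$$
w_m:=\lceil4\sqrt{mL}\,\rceil/m\le5\sqrt{L/m}
$$
of the block average. Blocks completed together are processed from largest to smallest. A *follower* is a point that moves to the nearest point of each new interval. This is a lazy form of the intersection of confidence intervals method [Lep90, GN97].

We keep the followers $\rho^-(y)$ and $\rho^+(y)$ started at $-1$ and $1$. Every follower started in $[-1,1]$ lies between them. As long as the intervals have a common point, their intersection is $[\rho^-(y),\rho^+(y)]$. The first interval that misses this intersection raises the *alarm* at $y$, after which all followers coincide.

Let $b(y)$ be the endpoint of the old intersection nearest to the alarm interval. If there is no alarm, let $b(y)$ be the final value of $\rho^-(y)$. Define
$$
c_t(y):=\begin{cases}0&\text{before the alarm at }y,\\ \rho_t^-(y)-b(y)&\text{after it,}\end{cases}
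$$
where the subscript $t$ refers to the start of step $t$. Then $c_t$ can be computed online, and $b+c_t$ is the follower started at $b$.

When $x$ receives a sample at time $\tau$, it also records $r_\tau-c_\tau(s_\tau)$. Let $A_t(x)$ be the average of its first $m$ records, where $m$ is the largest power of two available. This is our estimate of $Ub(x)$. Here and below, an estimate is $0$ if $x$ has no samples.

**Propagating the changes.** Suppose first that we must estimate $Uf_t$ for a *simple sequence* $f$. By this we mean that $f_t$ takes values in $\{-3,\dots,3\}$, starts at $0$, and changes in at most one state per step.

Fix a power of two $d\le n$ and divide time into *epochs*. During an epoch we list the distinct states $y_1,\dots,y_k$ at which $f$ has changed, in order of first change. A change that would make the list longer than $d$ instead starts a new epoch with an empty list, as in flush-when-full paging [KMRS88]. Let $g_0$ be the value of $f$ at the start of the epoch, including that change. Then
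$$
f=g_0+g_1+\dots+g_k,\qquad g_i:=(f-g_0)\mathbf 1_{y_i}\quad(i\ge1).
$$
We call these terms *pieces*. The piece $g_0$ is *born* with the epoch, and $g_i$ is born when $y_i$ is listed.

For each $x$ and $m$ we keep summaries of two $m$-blocks of samples of $x$: the latest complete one and the one being filled.

- For $m\le d$, the summary is the block itself.
- For $m>d$, it holds the sum of $g_0$ over the block, and the number of occurrences of each $y_i$ that was listed before the block began. It is abandoned when the epoch ends.

A block *covers* a piece if $m\le d$ or the piece was born before the block began. The average of a covered piece over the block can be read from the summary. We average each piece over the largest of the latest complete blocks that covers it, and add the results. This gives the estimate $F_t[f](x)$ of $Uf_t(x)$. Estimating a reference function and later differences separately is the variance reduction idea of [SWWY18].

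Changes of different sizes are handled by separating scales. Let $2^{j_*}$ be the largest power of two not exceeding $T$. For $0\le j\le j_*$, start $q^j(y)$ at $0$, and reset it to the multiple of $2^{-j}$ nearest to $c(y)$ whenever $|c(y)-q^j(y)|>2^{-j}$. Put $q^{-1}:=0$. Since $|c|\le2$, each $f^j:=2^j(q^j-q^{j-1})$ is a simple sequence, and
$$
\Big|c_t-\sum_{j=0}^{j_*}2^{-j}f^j_t\Big|\le\frac2T. \tag{3}
$$
With $F_t:=\sum_j2^{-j}F_t[f^j]$ we arrive at the rule
$$
\hat V_t:=\rho^-_t(s_t)+\gamma H\big(A_t(s_t)+F_t(s_t)\big),\quad\text{clipped to }[-H,H]. \tag{4}
$$

> **Algorithm 1**
>
> Initialise $\rho^-=-1$, $\rho^+=1$, $c=0$ and $q^j=0$. For $t=1,\dots,T$:
>
> 1. Observe $s_t$ and announce (4).
> 2. Observe $r_t$ and round it randomly to $\pm1$.
> 3. With probability $1/H$ mark $t$. In that case give the previously marked state, if any, the sample $s_t$ and the record $r_t-c(s_t)$.
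> 4. Add $r_t$ to the reward blocks of $s_t$. Update $\rho^\pm$, $c$, $q^j$ and $f^j$ at $s_t$, and the list and epoch of each scale $j$.

Rewards and records are stored only through running sums. All interval endpoints are multiples of $2^{-j_*}$, so every stored number has $O(L)$ bits. There are $O(d)$ numbers for each state, block size and scale, which makes $O(ndL^3)$ bits. We take $d$ to be the largest power of two not exceeding $\min\{n,M/(CnL^3)\}$.

The counts of the $y_i$ are columns of a successor representation, learnt only after a change has shown that they are needed. Learning column $y$ costs state $x$ an error proportional to $U(x,y)$. These numbers sum to at most one over an epoch. Thus $d$ changes together cost about as much as learning all the values once.

## 3 Loss of the update rule

Write $\mathrm{TV}(f):=\sum_{t<T}\sum_y|f_{t+1}(y)-f_t(y)|$, and let
$$
e_t(y):=\max_\pm|\rho_t^\pm(y)-\rho_t(y)|\le2 .
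$$
This bounds the error of every follower, including $b+c_t$.

**Lemma 3.** *With probability at least $1-1/T$,*
$$
\sum_te_t(s_t)^2\lesssim L^2(n+D),\qquad \mathrm{TV}(e)\lesssim n+L\Delta,\qquad \mathrm{TV}(c)\lesssim L\Delta .
$$

*Proof.* There are at most $2nT$ reward blocks. By the Azuma–Hoeffding inequality, each interval misses the average of the true means over its block with probability at most $2e^{-8L}$. Assume that none does. Fix $y$, let $\mu_i$ be the true mean at its $i$th visit, and let $K_y$ and $\Delta_y$ be the number and total size of its changes.

We claim that just before visit $i$, for each $1\le k\le i$, every follower is within
$$
20\sqrt{L/k}+\max_{i-k<j\le i}|\mu_j-\mu_i| \tag{5}
$$
of $\mu_i$. This is trivial for $k=1$. Otherwise choose a power of two $m\in(k/4,k/2]$. The latest complete $m$-block lies in $(i-k,i]$. Once it has been processed, the follower is within $2w_m$ of the convex hull of $\{\mu_j:i-k<j\le i\}$. All blocks processed since are smaller and lie in the same range, so their intervals meet this hull. Projecting onto such an interval cannot increase the distance to the hull. This proves (5).

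Cut the visits greedily into runs on which $\mu$ has range at most $\eta$. There are at most $1+\Delta_y/\eta$ runs, or at most $1+K_y$ if $\eta=0$. Apply (5) with $k$ equal to the position of $i$ in its run. Each run then contributes $O(L^2)$ to the squared error, and each visit a further $O(\eta^2)$. Summing over $y$, with $\eta=0$ or $\eta=(\Delta/T)^{1/3}$, gives the first bound.

Let $p_1,p_2,\dots$ be the true block averages at $y$, in order of processing. Each differs from the last mean in its block by at most the variation of $\mu$ within the block. Blocks of one size are disjoint, so
$$
\Lambda:=\sum_k|p_{k+1}-p_k|\lesssim L\Delta_y .
$$
The $k$th move of a follower is towards $p_k$, and reduces its distance to $p_k$ by the length of the move. By telescoping, a follower at $v$ before the $k$th move travels from then on at most
$$
|v-p_k|+\sum_{j\ge k}|p_{j+1}-p_j|. \tag{6}
$$
Thus $\rho^\pm(y)$ each travel at most $2+\Lambda$, which gives the second bound.

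Finally, $c(y)$ moves only if there is an alarm. Suppose the $k$th interval raises it and, by symmetry, lies above $b(y)$. Then $b(y)$ is the upper endpoint of some earlier interval $k'$, so $p_{k'}\le b(y)\le p_k$. With $v=b(y)$, expression (6) is therefore at most $\Lambda$. ∎

The functions $b$ and $f^j$ depend on the same data as the samples. We deal with this by counting the possible functions, as in description length bounds for adaptive data analysis [DFH+15]. For an $m$-block $B$ of the sample sequence of $x$, put
$$
\delta_B(g):=\frac1m\sum_{y\in B}g(y)-Ug(x).
$$

**Lemma 4.** *Let $\mathcal G$ be a fixed family of at most $(nT)^4$ functions bounded by $6$, and let*
$$
X_B:=\max_{g\in\mathcal G}\Big(m\,\delta_B(g)^2-CL\,U(g^2)(x)-\frac{CL^2}m\Big)_+ .
$$
*For each $m$ and $v\ge0$, the sum of $X_B$ over the $m$-blocks of all states exceeds $C(1+v)$ with probability at most $e^{-v}$.*

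*Proof.* By Bernstein's inequality, the term belonging to a given $g$ is positive with probability at most $(nT)^{-12}$. By Hoeffding's inequality, $\mathbf E\exp(2m\delta_B(g)^2/C)\le2$. Cauchy–Schwarz then gives
$$
\mathbf Ee^{X_B/C}\le1+(nT)^4\sqrt2\,(nT)^{-6}\le1+\frac1{nT}.
$$
There are at most $nT$ blocks of size $m$, and they are independent. Hence $\mathbf E\exp(\sum_BX_B/C)\le e$, and Markov's inequality applies. ∎

**Lemma 5.** *With probability at least $1-1/T$, the following holds for all simple sequences $f$ at once. If $f$ has $J$ changes, then*
$$
\sum\nolimits_t^*\big(F_t[f]-Uf_t\big)(s_t)^2\lesssim L^4\Big(n+J+\frac{\min\{T^*,nJ\}}d\Big).
$$

*Proof.* A block that covers a piece also covers all older pieces of the epoch. So the pieces assigned to one block $B$ are consecutive, and their sum $g_B$ is bounded by $6$. Let $\mathcal G$ contain all sums of consecutive pieces that ever occur. It has at most $(J+1)(d+1)^2\le(nT)^4$ members.

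The family $\mathcal G$ is determined by the ordered list of changes, without their times. There are at most $(7n)^J$ such lists. Apply Lemma 4 with $v$ of order $(J+1)L$, and take a union bound over lists, sizes and $J\le T$. With probability at least $1-1/T$, every $f$ satisfies
$$
\sum_BX_B\lesssim(J+1)L^2. \tag{7}
$$

Marked visits to states without samples contribute $O(n)$. At any other visit, to $x$ say, the error is $\sum_B\delta_B(g_B)$, where $B$ runs over the at most $L$ blocks in use. If $m_B$ is the size of $B$, the squared error is
$$
\lesssim L\sum_B\frac{X_B}{m_B}+L\sum_B\Big(\frac{L\,U(g_B^2)(x)}{m_B}+\frac{L^2}{m_B^2}\Big). \tag{8}
$$
A block is in use at no more than $2m_B$ marked visits. By (7), the first term of (8) therefore totals $O((J+1)L^3)$.

For the second term, the pieces $g_1,\dots,g_k$ have disjoint supports. So $U(g_B^2)$ is at most twice the sum of $U(g_i^2)$ over the pieces assigned to $B$. Moreover,
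$$
U(g_0^2)(x)\le9,\qquad U(g_i^2)(x)\le36\,U(x,y_i),\qquad\sum_iU(x,y_i)\le1. \tag{9}
$$
Suppose $x$ has $N$ samples, of which $a$ arrived after a given piece was born. The latest complete $m$-block lies among the last $2m-1$ samples. Hence this piece is assigned to a block of size
$$
m\ge\max\{a/4,\ \min\{d,N/2\}\}. \tag{10}
$$

We use these facts in two ways. First, the second term of (8) is $O(L^3/\min\{d,N\})$ at each visit. Its total is thus $O(nL^4+L^3T^*/d)$, and the visits with $N<2d$ contribute $O(nL^4)$.

Second, consider the visits with $N\ge2d$, and fix $x$ and a piece. Each value of $a$ occurs at most twice, so (10) gives $\sum1/m\lesssim L$ and $\sum1/m^2\lesssim1/d$ over the life of the piece. An epoch has at most $d+1$ pieces. By (9), each state and epoch then contributes $O(L^3)$. There are at most $1+J/d$ epochs, so the total is also $O(nL^4+L^3nJ/d)$. ∎

*Proof of Theorem 1(a).* Clipping can only reduce the error, and it bounds the loss by $4H^2T$. From (4),
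$$
|\hat V_t-\overline V_t(s_t)|\le e_t(s_t)+H\big(Ue_t+|A_t-Ub|+|F_t-Uc_t|\big)(s_t).
$$
We bound the expected sum of squares of each of the four functions on the right. Each is always $O(L)$, so events of probability $O(1/T)$ are negligible below. The first is bounded in Lemma 3.

For the second, extend the chain beyond time $T$. By Jensen's inequality and the Markov property,
$$
\mathbf E\sum_t(Ue_t)(s_t)^2\le\sum_{k\ge1}(1-\gamma)\gamma^{k-1}\,\mathbf E\sum_te_t(s_{t+k})^2 .
$$
For $t+k\le T$ we have $e_t(y)^2\le e_{t+k}(y)^2+4|e_t(y)-e_{t+k}(y)|$. The inner sum is therefore at most $\sum_te_t(s_t)^2+4k\,\mathrm{TV}(e)+4k$. The weights give $k$ mean $H$, so by Lemma 3 the total is
$$
\lesssim L^2(n+D)+H(n+L\Delta). \tag{11}
$$

For the third, let $B$ be the first $m$-block of $x$. While $B$ defines $A_t(x)$, the error $A_t(x)-Ub(x)$ is the sum of three terms:

- The deviation $\delta_B(b)$. There are at most $(2T+1)^n$ possible functions $b$. Lemma 4 with $\mathcal G=\{b\}$ and a union bound give $\sum_{x,m}m\,\delta_B(b)^2\lesssim nL^2$, with probability at least $1-1/T$.
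- The average of $r_\tau-\rho_\tau(s_\tau)$ over the sample times $\tau$ of $B$. These are martingale differences, so their sum has mean square at most $m$.
- The average of $(\rho_\tau-b-c_\tau)(s_\tau)$. Its square is at most the average of $e_\tau(s_\tau)^2$.

The block is used at no more than $2m$ marked visits, and each sample lies in at most $L$ blocks. Hence
$$
\mathbf E\sum\nolimits_t^*(A_t-Ub)(s_t)^2\lesssim nL^2+L\,\mathbf E\sum\nolimits_t^*e_t(s_t)^2 .
$$
Since $b$ does not depend on the marks, (2) applies on both sides. The expected sum over all times is
$$
\lesssim HnL^2+L^3(n+D). \tag{12}
$$

For the fourth, $c(y)$ travels at least $2^{-j-1}$ before each reset of $q^j(y)$, counting from the previous one. By Lemma 3, $f^j$ has $O(2^jL\Delta)$ changes. Apply Lemma 5 to each $f^j$, and combine the scales using (3) and Minkowski's inequality. As $\sum_j2^{-j}2^{j/2}$ converges,
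$$
\sum\nolimits_t^*(F_t-Uc_t)(s_t)^2\lesssim L^5\Big(n+\Delta+\frac{\min\{T^*,n\Delta\}}d\Big).
$$
By (2) and $\mathbf ET^*=T/H$, the expected sum over all times is
$$
\lesssim L^5\Big(H(n+\Delta)+\frac{\min\{T,Hn\Delta\}}d\Big). \tag{13}
$$
Either $d>n/2$, and the last fraction is at most $2H\Delta$, or $1/d\lesssim L^3n/M$. Adding (11)–(13) and multiplying by $H^2$ completes the proof. ∎

## 4 Two simple Markov processes

For the lower bounds we draw a process at random and bound the average loss, so that some fixed process has at least that loss. States that a construction does not need are never visited. Time is divided into *phases* of length $\ell$, and the mean rewards stay fixed after the last phase.

We use one standard fact. If $\sigma_1,\dots,\sigma_N$ are independent fair signs and $Y$ is any random variable, then
$$
\sum_i\mathbf E\operatorname{Var}(\sigma_i\mid Y)\ge N-2\,\mathrm I(\sigma;Y), \tag{14}
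$$
where $\mathrm I$ is mutual information in bits. Indeed, Pinsker's inequality gives $\mathbf E\,[\mathbf E(\sigma_i\mid Y)^2]\le2\,\mathrm I(\sigma_i;Y)$, and independence gives $\sum_i\mathrm I(\sigma_i;Y)\le\mathrm I(\sigma;Y)$.

Our first process has one state, and the argument is the usual one for sequences of bounded variation. Take $q=\lfloor\min\{T,D\}\rfloor$ phases of length $\ell=\lfloor T/q\rfloor$. The rewards are $\pm1$ with mean $\eta z$, where $\eta=1/(4\sqrt\ell)$ and $z$ is a fresh fair sign in each phase. There are fewer than $K$ changes, and their total size is at most $2\eta q\le q^{3/2}T^{-1/2}\le\Delta$.

Each reward carries at most $\eta^2$ bits about $z$, so a phase carries at most $1/16$ of a bit. The value is $H\eta z$. By (14), each phase costs at least $\frac78H^2\eta^2\ell$, and the loss is
$$
\gtrsim H^2\min\{T,D\}. \tag{15}
$$

Our second process has two states $x$ and $y$, and starts at $x$. At each step it stays put with probability $\gamma$ and otherwise switches. As $\gamma\ge\frac12$, it is at $x$ with probability at least $\frac12$ at every time. The reward is $0$ at $x$. At $y$ it is a fair sign $z$, drawn afresh for each of $\lfloor\Delta/2\rfloor+1$ phases of length $\ell=\lceil H/2\rceil$. The value of $x$ is $z\gamma H/(1+2\gamma)$, which has absolute value at least $H/4$.

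With probability at least $\frac12\gamma^{\ell-1}\ge\frac14$, the chain spends a whole phase at $x$, and the learner finds out nothing about $z$. The loss is therefore
$$
\gtrsim H^2\min\{T,H\Delta\}. \tag{16}
$$

## 5 Random Markov process

So far memory has played no part. We now hide more information in the transitions than the learner can store, and let the rewards decide later which part of it matters. This is the idea behind lower bounds for one-way communication [KNR99].

There are $h=\lfloor n/2\rfloor$ *sources* and $2d$ *outcomes* $(j,\pm)$, where $1\le j\le d\le n/4$. Draw a matrix $\sigma\in\{\pm1\}^{h\times d}$ uniformly. The chain starts at a uniform source, and every state stays put with probability $\gamma$. Otherwise the chain *moves*: a source $x$ goes to $(j,\sigma_{xj})$ with $j$ uniform, and an outcome goes to a uniform source. As before, $s_t$ is a source with probability at least $\frac12$.

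In each phase draw a fresh uniform $z\in\{\pm1\}^d$. Sources give reward $0$, and outcome $(j,\pm)$ gives reward $\pm z_j$. Put $u_x:=\frac1d\sum_jz_j\sigma_{xj}$ and $\kappa:=\gamma/(1+\gamma)$. Solving the Bellman equations shows that the vector of source values is
$$
\frac{\gamma H}{(1+\gamma)^2}\Big(u+\frac{\kappa^2}{1-\kappa^2}\,\Pi u\Big), \tag{17}
$$
where $\Pi$ is the orthogonal projection onto constant vectors. All singular values of this linear map of $u$ are at least $2H/9$.

Take $\ell=\lceil hdH/16\rceil$, and fix a time $t$ in a phase that begins at $t_0$. Condition on the times at which the chain moves, which are independent of $\sigma$ and $z$. Suppose that $s_t$ is a source, entered at time $t_1$. Let $Y$ consist of the learner's memory before step $\min\{t_0,t_1\}$, together with the states at times in $[t_0,t_1)$.

The estimate $\hat V_t$ is a function of $Y$, $z$, $s_t$ and fresh random numbers. Here $z$ is independent of $(\sigma,Y)$, and $s_t$ is uniform and independent of $(\sigma,Y,z)$. By (17) and $\mathbf Ezz^\top=I$, the mean squared error at time $t$ is at least
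$$
\Big(\frac{2H}9\Big)^2\frac1h\sum_x\mathbf E\operatorname{Var}(u_x\mid Y,z)=\Big(\frac{2H}9\Big)^2\frac1{hd^2}\sum_{x,j}\mathbf E\operatorname{Var}(\sigma_{xj}\mid Y). \tag{18}
$$

The memory holds at most $M$ bits about $\sigma$, and $s_{t_0}$ at most $\log_2n$ bits. Each later move reveals a fresh uniform choice and at most one bit of $\sigma$. Given that $s_t$ is a source, the expected number of moves between $t_0$ and $t$ is at most $2(\ell-1)/H\le hd/8$. On average over the move times, therefore,
$$
\mathrm I(\sigma;Y)\le M+\log_2n+hd/8 .
$$
In the first phase the first two terms are absent. Whenever this bound is at most $hd/4$, (14) and (18) show that step $t$ contributes at least $H^2/(81d)$ to the loss.

We use this twice. With $d=1$ and a single phase, there are no changes, and the loss is
$$
\gtrsim H^2\min\{T,Hn\}. \tag{19}
$$

Now let $M\ge n$ and $d=\lceil16M/h\rceil$. Then $d\le51M/n$ and $M+\log_2n\le hd/8$. Suppose first that $d\le n/4$. A new phase alters at most $2d$ rewards, by $2$ each, so we can afford $\lfloor\Delta/(4d)\rfloor+1$ phases. Together they last at least $Hh\Delta/64$ steps. The loss is
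$$
\gtrsim H^2\,\frac nM\min\{T,Hn\Delta\}. \tag{20}
$$
If instead $d>n/4$, then $M\gtrsim n^2$, and (20) follows from (16).

The right-hand sides of (15), (16), (19) and (20) add up to at least $\Psi$. This proves Theorem 1(b). ∎

## 6 Drifting Markov process

To prove Theorem 2 we isolate what HL($\lambda$) and TD(0) have in common. Let $t_1,t_2,\dots$ be the times before $t$ at which $s_t$ was visited. Both methods announce
$$
\hat V_t=w_0+\sum_{i\ge1}w_i\Big(r_{t_i}+\sum_{u<t}a_{iu}r_u\Big),
$$
where the coefficients do not depend on the rewards, and for $i,k\ge1$,
$$
w_i\ge0,\qquad a_{iu}\ge0,\qquad\sum_ua_{iu}\le H,\qquad\sum_{u\ge t_i+k}a_{iu}\le\gamma^kH. \tag{21}
$$

For TD(0), induction shows that each estimate is a constant plus a nonnegative combination of earlier rewards, of total weight at most $H$. The target used at time $t_i$ involves no later reward, so (21) holds.

For HL($\lambda$), put $s=s_t$ in (1). The term $k=t$ vanishes, leaving $V^t_{s_t}$ equal to a weighted average of the returns
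$$
\sum_{u=t_i}^{t-1}\gamma^{u-t_i}r_u+\gamma^{t-t_i}V^t_{s_t}.
$$
Solving shows that $V^t_{s_t}$ is a nonnegative combination of past rewards. Setting all rewards to $1$ shows that its total weight is $H$. Substituting it into the returns gives (21). On a first visit the estimate is just its initial value.

Now let $\gamma=\frac12$. The chain alternates between a uniformly chosen one of $n-1$ sources and a single hub, starting at a source. The rewards at sources are independent fair signs. The hub gives reward $\eta z$, with a fresh fair sign $z$ in each phase, where
$$
\ell=\Big\lceil n\Big(\frac T{n\Delta}\Big)^{2/3}\Big\rceil\ge n,\qquad\eta=\frac12\sqrt{\frac n\ell}.
$$
The phases continue to the end of the run. The total change is at most $2\eta T/\ell\le\Delta$, and every source has value $\frac23\eta z$.

Condition on the states, and take a source time $t$ in a phase that begins at $t_0$. Let $a$ be the total weight in $\hat V_t$ of the hub rewards of this phase. The error is a constant plus a combination of independent fair signs. The sign $r_{t_i}$ has coefficient at least $w_i$, and $z$ has coefficient $\eta(a-\frac23)$. So the mean squared error is at least
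$$
\sum_{i\ge1}w_i^2+\eta^2\big(a-\tfrac23\big)^2 .
$$
Let $N$ be the number of earlier visits to $s_t$ in this phase. By (21) and Cauchy–Schwarz,
$$
a^2\le\Big(2\sum_{i\ge1}w_i2^{-(t_0-t_i)_+}\Big)^2\le4(N+1)\sum_{i\ge1}w_i^2 .
$$
Distinguishing $a\le\frac13$ from $a>\frac13$, we find that the mean squared error is at least $\min\{\eta^2/9,\ 1/(36(N+1))\}$.

Since $\mathbf EN\le\ell/(n-1)$, we have $N\le3\ell/n$ with probability at least $\frac12$. Each of the at least $T/2$ source times thus costs $\gtrsim n/\ell$. The loss is $\gtrsim Tn/\ell\gtrsim(n\Delta)^{2/3}T^{1/3}$, which proves Theorem 2. ∎

The weakness is that the same weights $w_i$ must both average out the noise at a source and pass on the news from the hub. Letting the learning rate depend on the transition does not separate these two tasks, whereas the terms $A_t$ and $F_t$ in (4) do.

## 7 Conclusions

For fixed transitions and changing rewards, we have found the best worst-case tracking loss, up to logarithmic factors, from nearly linear memory upwards. One rule attains it for both abrupt change and slow drift, with nothing to tune. In the worst case, slow recovery from a changed reward is a cost of small memory that no learning rate can remove.

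The main open question concerns changing transitions. Our lower bound still applies there, but the algorithm does not, because one altered row of $P$ can change every row of $U$. Our guarantee is also a worst-case one. The rule takes only one sample per $H$ steps on average, its logarithmic factors are large, and we have not tested it experimentally. A version with eligibility traces, which would learn from every visit, may do better on typical problems. Finally, it would be interesting to know whether the same trade-off holds for control, where a changed reward can also change the best policy.
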